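\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}

\title{The optimal oracle constant in estimation and uncertainty quantification
under the quantile loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A possibly sparse vector of $n$ quantiles is observed in Gaussian noise and estimated under the
quantile loss of level $\tau$. We compare estimators with the oracle of Robbins, the best
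coordinatewise rule for the true vector. Under the squared loss this oracle can be matched with
leading constant one. We show that under the quantile loss the optimal leading constant is
$K=1/\min\{\tau,1-\tau\}$. It is attained by an estimated posterior mean, although the oracle is a
posterior quantile. Over $s$-sparse vectors with entries of size $s^{o(1)}$, the best remainder in
the oracle inequality is $s^{1/2+o(1)}$ for every constant $M\ge K$, and of exact order
$s/\sqrt{\log s}$ for every $M\in[1,K)$. For $s=n$ we find its sharp asymptotics. For interval
estimates of level $1-\alpha$ under the interval score the optimal constant is
$\max\{2,1/\alpha\}$. For honest confidence balls no finite constant removes the remainder
$n/\sqrt{\log n}$.
\end{abstract}

\section{Introduction}

Procedures in the `signal+noise' model are commonly judged by oracle inequalities: the risk should
be at most a multiple of the risk of an oracle, plus a small remainder. The strength of such a
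statement depends on how good the oracle is and on the size of the multiple. For the squared loss
and Gaussian noise both aspects are well understood. The benchmark goes back to Robbins
\cite{Robbins}. His oracle knows the signal but must apply the same function to every observation,
so it is at least as good as any ideally tuned thresholding or shrinkage rule. Empirical Bayes
methods attain its risk with leading constant one, and for signals of logarithmic size the remainder
is only a power of $\log n$; cf.\ \cite{Zhang}, \cite{BG}, \cite{JZ}, and, for the size of the
regret, \cite{PW}, \cite{CW}.

Belitser, Serra and Vegelien \cite{BSV} introduced the \emph{many quantiles model}, in which
$\theta_i$ is the $\tau$-quantile of the observation $X_i$, $i=1,\dots,n$. The error is measured by
the quantile loss $\sum_i\rho_\tau(\theta_i-\hat\theta_i)$, where
$\rho_\tau(u)=u(\tau-1\{u\le0\})$. Under a mild condition on the noise they constructed an
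estimator whose loss is within a constant multiple of the rate of the best sparsity pattern. They
also gave a confidence ball of that size, which has coverage under an excessive bias restriction
(EBR). Their oracle rate is itself defined up to a constant, so their results leave open how closely
an oracle can be approached under this loss. We answer this question for Gaussian noise and
Robbins's oracle, whose risk we denote by $R(\theta)$. For every leading constant $M\ge1$ we
determine how small the remainder $\Delta$ can be in
\[
\E_\theta\sum_{i=1}^n\rho_\tau(\theta_i-\hat\theta_i)\le M R(\theta)+\Delta .
\]

The answer changes abruptly at $M=1/\min\{\tau,1-\tau\}$, which is $1+C_\tau$ in the notation of
\cite{BSV} and equals $2$ for the $\ell_1$-loss. The reason is as follows. The oracle reports a
quantile of a certain posterior distribution. The data reveal the Fourier transform of this
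distribution only up to frequencies of order $\sqrt{\log n}$. This determines its mean, but not its
quantiles. Take the resolution $1/\sqrt{\log n}$ as the unit of length. Two laws with the same mean
that live on a scale $h\ll1$ can be made indistinguishable by adding a mass $O(h^2)$ at unit
distance. Under the squared loss this addition is as costly as the original risk $h^2$. Under the
quantile loss it is negligible, because the original risk is $h$. On fine scales the mean is
therefore the only usable information, and the optimal constant is the worst-case price of
reporting a mean in place of a quantile.

Much less has been known for the quantile loss than for the squared loss. The empirical Bayes
posterior median of \cite{JS} attains minimax rates over sparsity classes, up to constants.
Prediction under the quantile loss, with an oracle restricted to parametric shrinkage rules, is
studied in \cite{MBR}. The closest work we know is that of Xie \cite{Xie}, who shows that a
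posterior quantile, unlike the posterior mean, can be estimated only at a logarithmic rate. That
result concerns the error in a functional. It does not determine the ratio of risks, which can stay
bounded when the quantile is poorly estimated.

Logarithmic rates are familiar from deconvolution \cite{CH}, \cite{Fan}, \cite{DM}, and from
estimation of the $\ell_1$-norm \cite{LNS}, \cite{CL}; see also \cite{KMWB} for the related testing
problem. Our lower bounds use the idea, taken from this literature, of priors that agree at low
frequencies. Our procedures start from a confidence set for the marginal distribution of the data,
as in \cite{IW}. An optimal oracle constant larger than one is known in a different problem, density
estimation in total variation \cite{BKM}. To our knowledge, neither the optimal constant nor the
sharp minimax regret has been found before for compound estimation under the quantile loss or the
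$\ell_1$-loss.

Our contributions are the following.
\begin{itemize}
\item One estimator, which has no tuning parameter and does not depend on $\tau$, satisfies a local
oracle inequality with leading constant $1/\min\{\tau,1-\tau\}$ for all $\theta\in\R^n$ and all
$\tau$.
\item This constant is optimal. Over sparsity classes the best remainder jumps from
$s^{1/2+o(1)}$ to the exact order $s/\sqrt{\log s}$ as soon as the constant is lowered. The case
$M=1$ gives the minimax regret, whose rate is attained without knowing $s$.
\item Without sparsity we obtain the sharp asymptotics of the remainder for every constant below
the threshold.
\item All results hold for several quantile levels at once. For $95\%$ intervals under the interval
score the optimal constant is $20$, and intervals of length zero attain it.
\item There is an honest confidence ball of radius $R(\theta)+O(n/\sqrt{\log n})$. In contrast with
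estimation, no finite leading constant allows a smaller remainder.
\end{itemize}

Section \ref{sec:prelim} introduces the model, the oracle and the procedures. Section
\ref{sec:main} states the results, and Section \ref{sec:proofs} contains the proofs.

\section{Model formulation and preliminaries}
\label{sec:prelim}

We observe
\[
X_i=\theta_i+\xi_i,\qquad \xi_i\overset{\rm ind}{\sim}\mathrm N(0,1),\qquad i=1,\dots,n,
\]
with $n\ge3$. After subtracting the known number $\Phi^{-1}(\tau)$ from the data, this is the many
quantiles model of \cite{BSV} with Gaussian noise. We write $\varphi$ for the standard normal
density and $L=\log n$.

Fix levels $\tau_1,\dots,\tau_k\in(0,1)$ and define the composite quantile loss (cf.\ \cite{ZY})
\[
\ell(u,t)=\sum_{l=1}^k\rho_{\tau_l}(u-t_l),\qquad u\in\R,\quad t\in\R^k .
\]
An estimator $\bar\theta$ reports $\bar\theta_i\in\R^k$ for each $i$, and its loss is
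$\ell(\theta,\bar\theta)=\sum_i\ell(\theta_i,\bar\theta_i)$. A real number $a$ used in place of $t$
stands for $(a,\dots,a)$. The case $k=1$ is the loss of \cite{BSV}. For the two levels $\alpha/2$
and $1-\alpha/2$,
\[
\tfrac2\alpha\,\ell(u,t)=t_2-t_1+\tfrac2\alpha(t_1-u)_++\tfrac2\alpha(u-t_2)_+
\]
is the \emph{interval score} of $[t_1,t_2]$, a standard criterion for interval estimates \cite{GR}.

For a finite measure $G$ on $\R$ with finite first moment, put
\[
\ell(G,t)=\int\ell(u,t)\,G(du),\quad \ell^*(G)=\min_t\ell(G,t),\quad
e_M(G,t)=\ell(G,t)-M\ell^*(G).
\]
The minimum is attained at the quantiles of the normalized measure. We write
$\cF G(v)=\int e^{\ii vu}G(du)$, and $\|\nu\|$ for the total variation norm of a signed measure.

A \emph{rule} is a measurable map $t:\R\to\R^k$. Its risk and the \emph{oracle risk} are
\[
\cR(\theta,t)=\sum_{i=1}^n\E_\theta\,\ell(\theta_i,t(X_i)),\qquad R(\theta)=\inf_t\cR(\theta,t).
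\]
Let $\Pi^\theta_x=\sum_i\varphi(x-\theta_i)\delta_{\theta_i}$, with total mass
$f_\theta(x)=\sum_i\varphi(x-\theta_i)$. Then
\begin{align}
\label{eq:risk}
\cR(\theta,t)=\int\ell(\Pi^\theta_x,t(x))\,dx,\qquad R(\theta)=\int\ell^*(\Pi^\theta_x)\,dx .
\end{align}
The law $\Pi_x^\theta/f_\theta(x)$ is the posterior when the prior is the empirical distribution of
$\theta$. The vector $q_\theta(x)$ of its lower $\tau_l$-quantiles is an oracle rule. By the
monotone likelihood ratio property, the components of $q_\theta$ are nondecreasing. The posterior
mean is $m_\theta(x)=x+f'_\theta(x)/f_\theta(x)$.

\begin{remark}
\label{rem:rate}
The oracle rate of \cite{BSV} is, up to constants,
\[
r(\theta)=\min_{I\subseteq\{1,\dots,n\}}\Big\{\sum_{i\notin I}|\theta_i|+|I|\log^{1/2}(en/|I|)\Big\}.
\]
We have $R(\theta)\le Cr(\theta)$. Indeed, soft thresholding at
$\lambda=(2\log(en/|I|))^{1/2}$ has mean absolute error at most
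$\min\{|\theta_i|+2\varphi(\lambda),\lambda+1\}$ in coordinate $i$, and for $I=\varnothing$ one takes
$t=0$. The risk $R(\theta)$ can be much smaller than $r(\theta)$: it vanishes on constant vectors.
\end{remark}

\begin{remark}
Unlike \cite{BSV}, we take the noise law to be known. For this oracle some such knowledge is
necessary. Let $k=1$, let the noise be Gaussian with $\tau$-quantile zero and a small standard
deviation $a$, and let the $\theta_i$ be independent random signs, shifted so that $X_i$ has
$\tau$-quantile zero. The same data arise from $\theta=0$ with another sub-Gaussian noise. There
$R=0$, so an oracle inequality with remainder $o(n)$ forces $\E\sum_i|\hat\theta_i|=o(n)$. In the
first scenario the risk is then at least $cn$, whereas $R(\theta)\le Can$. Thus no leading constant
works over all sub-Gaussian noise laws.
\end{remark}

The critical constant will be
\begin{align}
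\label{eq:K}
K=\sup_{0<p<1}\ \Big(\frac1k\sum_{l=1}^k\min\Big\{\frac{\tau_l}{p},\frac{1-\tau_l}{1-p}\Big\}\Big)^{-1}.
\end{align}
Letting $p\to0$ and $p\to1$ shows that $K\ge2$. For one level, $K=1/\min\{\tau,1-\tau\}$. For the
interval score, the sum in \eqref{eq:K} equals $\alpha/(2p(1-p))$ if $\alpha/2\le p\le1-\alpha/2$,
and $1/\max\{p,1-p\}$ otherwise. Hence $K=\max\{2,1/\alpha\}$.

We call probability measures with finite first moments \emph{twins} if their Fourier transforms
coincide on $[-1,1]$. Define
\begin{align}
\label{eq:gamma}
\gamma(M)=\sup\ \inf_{t\in\R^k}\ \max_j\ e_M(G_j,t),
\end{align}
where the supremum is over all finite collections of twins $G_j$. This number depends only on $M$
and the levels.

We now describe the procedures. For a set $J$ let $N(J)=\#\{i:X_i\in J\}$ and
$\mu_\vartheta(J)=\int_Jf_\vartheta$. The vectors that fit the data form the set
\[
\cC=\Big\{\vartheta\in\R^n:\ \big|\sqrt{N(J)}-\sqrt{\mu_\vartheta(J)}\big|\le5\sqrt L
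\ \text{ for all intervals }J\Big\}.
\]
For $x\in\R$, project each of the numbers $m_\vartheta(x)$, $\vartheta\in\cC$, onto
$[x-5\sqrt L,x+5\sqrt L]$. Let $\mathcal M(x)$ be the smallest closed interval containing the
results. The first estimator is
\begin{align}
\label{eq:est1}
\hat\theta_i=\text{the point of $\mathcal M(X_i)$ closest to zero},
\end{align}
with $\hat\theta=X$ if $\cC$ is empty. It is a posterior mean, shrunk toward zero as far as the data
allow, and it is used for all levels at once.

The second estimator uses a bound $B$ on the signal. Let $\tilde\theta$ be an element of
$\cC\cap[-B,B]^n$ with the fewest nonzero coordinates, and $\tilde\theta=0$ if this set is empty.
Put
\begin{align}
\label{eq:est2}
\check\theta_i=q_{\tilde\theta}(X_i).
\end{align}
All data-dependent selections in this paper are from sets with Borel graph and compact sections,
so they can be made measurably.

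For the minimax results we use the sparsity classes
\[
\Theta[s]=\{\theta\in[-B,B]^n:\ \theta\text{ has at most $s$ nonzero coordinates}\}.
\]
Some bound $B$ is needed. If the nonzero entries are very far apart, the oracle identifies each of
them and has almost no risk, while every estimator has worst-case risk at least of order $s$.
\smallskip

\noindent{\sc Condition A.} The sequences $s=s_n\le n$ and $B=B_n$ satisfy $B\ge\log n$ and
$\log B=o(\log s)$ as $n\to\infty$.\smallskip

An example is $B=\log n$ and $s=\lfloor n^\beta\rfloor$ with any $\beta\in(0,1]$. Under Condition A,
all powers of $B$ and $L$ are $s^{o(1)}$. Below, $c$ and $C$ denote positive constants that may
change from line to line. They never depend on $n$, $s$, $B$ or $\theta$.

\section{Main results}
\label{sec:main}

The first result is local and non-asymptotic. Let $n_i=\#\{j:|\theta_j-\theta_i|\le1\}$ and
\[
d(\theta)=\sum_{i=1}^n\min\big\{|\theta_i|,\ \sqrt L,\ L^4n_i^{-1/2}\big\}.
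\]

\begin{theorem}[Estimation]
\label{th1}
There is an absolute constant $C$ such that the estimator \eqref{eq:est1} satisfies, for all levels
$\tau_1,\dots,\tau_k$ and all $\theta\in\R^n$,
\[
\E_\theta\,\ell(\theta,\hat\theta)\le K R(\theta)+Ck\big(d(\theta)+n^{-1}\big).
\]
\end{theorem}

The remainder $d(\theta)$ never exceeds the rate $r(\theta)$ of Remark \ref{rem:rate} with $\log n$
in place of $\log(en/|I|)$. It is much smaller when the entries of $\theta$ are not isolated.
Splitting $[-B,B]$ into at most $2B+1$ unit intervals and using the Cauchy--Schwarz inequality gives
\begin{align}
\label{eq:d}
d(\theta)\le L^4\sqrt{(2B+1)s},\qquad\theta\in\Theta[s].
\end{align}

The best remainder that can accompany the leading constant $M$ is
\[
\Delta_n(M)=\inf_{\bar\theta}\ \sup_{\theta\in\Theta[s]}
\big\{\E_\theta\,\ell(\theta,\bar\theta)-MR(\theta)\big\},
\]
where the infimum is over all estimators. In particular, $\Delta_n(1)$ is the minimax regret.

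\begin{theorem}[Optimal constant]
\label{th2}
Let Condition A hold and fix $M\ge1$. The following statements hold as $n\to\infty$.
\begin{itemize}
\item[(i)] If $M\ge K$, then $c\sqrt s\le\Delta_n(M)\le CL^4\sqrt{Bs}$.
\item[(ii)] If $M<K$, then $0<\gamma(M)<\infty$ and
\[
(\gamma(M)-o(1))\frac{s}{\sqrt{\log s}}\le\Delta_n(M)\le C\frac{s}{\sqrt{\log s}} .
\]
The upper bound is attained by the estimator \eqref{eq:est2}, which depends on neither $s$ nor $M$.
\item[(iii)] If $M<K$ and $s=n$, then
\[
\Delta_n(M)=(\gamma(M)+o(1))\frac{n}{\sqrt{\log n}} .
\]
\end{itemize}
\end{theorem}

Under the squared loss, the ratio of the attainable risk to the oracle risk tends to one as soon as
the oracle risk exceeds $B$ times a power of $\log n$ \cite{JZ}. The counterpart for the quantile
loss is very different.

\begin{corollary}
\label{cor1}
Let Condition A hold, and for $r_n>0$ put
\[
K_n=\inf_{\bar\theta}\ \sup_{\theta\in\Theta[s]:\,R(\theta)\ge r_n}
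\frac{\E_\theta\,\ell(\theta,\bar\theta)}{R(\theta)} .
\]
If $L^4\sqrt{Bs}=o(r_n)$ and $r_n=o(s/\sqrt{\log s})$, then $K_n\to K$. If
$s/\sqrt{\log s}=o(r_n)$, then $\limsup_n K_n\le1$.
\end{corollary}

For example, take the $\ell_1$-loss, $s=n$ and $B=\log n$. Even on vectors with oracle risk at least
$n/\log n$, every estimator loses a factor $2-o(1)$ somewhere. The estimator \eqref{eq:est1} loses
at most a factor $2+o(1)$ on all vectors with oracle risk at least $n^{0.51}$.

We turn to uncertainty quantification. For coordinatewise intervals the answer is contained in the
results above. The oracle reports equal-tailed credible intervals. For $\alpha\le1/2$ its interval
score can be matched within the factor $1/\alpha$, and within no smaller factor unless a remainder
of order $s/\sqrt{\log s}$ is allowed. The factor $1/\alpha$ is already achieved by the degenerate
intervals $[\hat\theta_i,\hat\theta_i]$. Thus estimating the widths of the credible intervals cannot
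improve the worst-case ratio.

For the whole vector we use, as in \cite{BSV}, the balls
$\mathcal B(\bar\theta,\bar r)=\{\theta:\ell(\theta,\bar\theta)\le\bar r\}$ with data-dependent center
and radius.

\begin{theorem}[Confidence ball]
\label{th3}
Let Condition A hold with $s=n$.
\begin{itemize}
\item[(i)] There is $M_1>0$ such that, with $\hat r=R(\tilde\theta)+M_1n/\sqrt L$, for all large $n$
and all $\theta\in\Theta[n]$,
\[
\PP_\theta\big(\theta\notin\mathcal B(\check\theta,\hat r)\big)\le n^{-1/3},\qquad
\PP_\theta\big(\hat r>R(\theta)+2M_1n/\sqrt L\big)\le n^{-6}.
\]
\item[(ii)] For every $M\ge1$ there is $c>0$ such that every ball $\mathcal B(\bar\theta,\bar r)$
with coverage at least $1-\alpha$ on $\Theta[n]$ satisfies
\[
\sup_{\theta\in\Theta[n]}\PP_\theta\big(\bar r\ge MR(\theta)+cn/\sqrt L\big)\ge1-\alpha-o(1).
\]
\end{itemize}
\end{theorem}

\begin{remark}
The condition $R(\theta)\gg n/\sqrt{\log n}$ plays a role similar to that of the EBR condition in
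\cite{BSV} and \cite{BN}. It describes parameters at which coverage and oracle size are compatible.
At such parameters the radius in Theorem \ref{th3} is at most $(1+o(1))R(\theta)$, with no inflation
factor.
\end{remark}

\begin{remark}
We have no closed form for $\gamma(M)$, and we do not determine the sharp constant in Theorem
\ref{th2}(ii) for $s<n$. The factor $L^4\sqrt B$ in Theorem \ref{th2}(i) has not been optimized, and
we do not address the computation of the procedures.
\end{remark}

\section{Proofs}
\label{sec:proofs}

Fix $\epsilon\in(0,1/4)$ and a real even Schwartz function $\psi$ whose Fourier transform equals one
on $[-1,1]$ and zero outside $[-1-\epsilon,1+\epsilon]$. Put $\psi_\sigma(u)=\sigma\psi(\sigma u)$.
Except in Lemma \ref{lem:band} and the proof of Theorem \ref{th1}, constants may depend on the
levels, on $M$, and on fixed auxiliary objects such as $\epsilon$ and $\psi$. When
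$\theta\in[-B,B]^n$, projecting the values of an estimator onto $[-B,B]^k$ does not increase the
loss. In the lower bounds we may therefore assume that $\ell(\theta_i,\bar\theta_i)\le2kB$.

The first lemma explains the constant $K$. For the median, part (a) is the familiar fact that the
mean absolute deviation about the mean is at most twice that about the median.

\begin{lemma}
\label{lem:twins}
\begin{itemize}
\item[(a)] If a law $G$ has mean $m$, then $\ell(G,m)\le K\ell^*(G)$.
\item[(b)] If $1\le M<K$, there are twins $G_1,G_2$, neither a point mass, such that
$\inf_t\max_je_M(G_j,t)>0$.
\item[(c)] For every $M\ge1$ there are twins with $\ell^*(G_2)>M\ell^*(G_1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume that $G$ is not a point mass. Put $p=G((-\infty,m])\in(0,1)$ and
$D=\int(u-m)_+dG=\int(m-u)_+dG$. Then $\int\rho_\tau(u-m)\,dG=D$ for every $\tau$. Let
$a=\min\{\tau/p,(1-\tau)/(1-p)\}$ and $w(u)=a(p-1\{u\le m\})$. The function $w$ takes values in
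$[\tau-1,\tau]$ and has $G$-mean zero. Hence, for every real $t$,
\begin{align}
\label{eq:dual}
\int\rho_\tau(u-t)\,dG\ge\int w(u)(u-t)\,dG=\int w(u)(u-m)\,dG=aD .
\end{align}
Summing over the levels and using \eqref{eq:K} proves (a).

(b) Let $G=p\delta_{p-1}+(1-p)\delta_p$. It has mean zero and $D=p(1-p)$, and equality holds in
\eqref{eq:dual} when $t$ is one of the two atoms. As $M<K$, we can choose $p$ so that $e_M(G,0)>0$.
Since $e_M(G,\cdot)$ is continuous and $e_M(\delta_0,t)\ge c\sum_l|t_l|$,
\[
v=\inf_t\max\{e_M(\delta_0,t),e_M(G,t)\}>0 .
\]
For $h\in(0,1)$ let $G^h$ be the image of $G$ under $u\mapsto hu$, and consider the function
$\nu=(G^h-\delta_0)*\psi$. Because $G$ has mean zero, Taylor's formula gives
$|\nu(u)|\le h^2\sup_{|y|\le1}|\psi''(u-y)|$. Hence $\int(1+|u|)|\nu(u)|\,du\le Ch^2$. Set
\[
G_1=\delta_0+\nu_+(u)\,du,\qquad G_2=G^h+\nu_-(u)\,du .
\]
The Fourier transform of $G_2-G_1=G^h-\delta_0-\nu(u)\,du$ vanishes on $[-1,1]$. In particular
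$G_1$ and $G_2$ have the same mass, and they are twins after division by this mass.

Adding $\nu_\pm$ can only increase $\ell(\cdot,t)$, and it increases $\ell^*$ by at most $Ch^2$. By
homogeneity,
\[
\inf_t\max_je_M(G_j,t)\ge hv-Ch^2,
\]
which is positive for small $h$. The measure $G_2$ has two atoms. Therefore $|\cF G_1|=|\cF G_2|$ is
not constant on $[-1,1]$, and $G_1$ is not a point mass either.

(c) In the same construction with $p=1/2$, we have $\ell^*(G_1)\le Ch^2$ and
$\ell^*(G_2)\ge h\ell^*(G)>0$. Take $h$ small.
\end{proof}

\begin{lemma}
\label{lem:band}
For every $\theta$, $\PP_\theta(\theta\notin\cC)\le n^{-6}$. If $\theta,\vartheta\in\cC$ and
$g=f_\vartheta-f_\theta$, then for all real $x$, with an absolute constant $C$,
\begin{align}
\label{eq:band}
|g(x)|\le CL^2\sqrt{f_\theta(x)+L},\qquad |g'(x)|\le CL^4\sqrt{f_\theta(x)+L}.
\end{align}
\end{lemma}

\begin{proof}
Let $N$ be a sum of independent Bernoulli variables with $\E N=\mu$. The Chernoff bound and the
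inequality $a\log(a/\mu)-a+\mu\ge(\sqrt a-\sqrt\mu)^2$ give
$\PP(|\sqrt N-\sqrt\mu|\ge y)\le2e^{-y^2}$. Cut the line into $n$ intervals of $\mu_\theta$-mass one.
Apply the bound with $y=3\sqrt L$ to the at most $n^2$ unions of consecutive cells. The total error
probability is at most $2n^{-7}\le n^{-6}$. Every interval lies between two such unions (the smaller
possibly empty) whose masses differ by at most $2$. As $3\sqrt L+\sqrt2\le5\sqrt L$, the first claim
follows.

For the second claim put $H(z)=\int_x^{x+z}g$, an entire function. Let $u$ be real with
$|u|\le L^{-1/2}$. If $|y|\le3\sqrt L$ then $\varphi(y+u)\le e^3\varphi(y)$, and otherwise
$\varphi(y+u)\le n^{-2}$. Thus $f_\theta(x+u)\le e^3f_\theta(x)+1$. On intervals,
$|\sqrt{\mu_\vartheta}-\sqrt{\mu_\theta}|\le10\sqrt L$, and hence
$|\mu_\vartheta-\mu_\theta|\le20\sqrt{L\mu_\theta}+100L$. It follows that
\[
|H(u)|\le C\sqrt{L(f_\theta(x)+L)},\qquad|u|\le L^{-1/2}.
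\]
On the complex disc $|z|\le4$ we have $|H(z)|\le Cn$. By Cauchy's estimates, the Taylor polynomial
$P$ of $H$ of degree $\lceil L\rceil\ge2$ differs from $H$ by at most $Cn4^{-L}\le C$ on $[-1,1]$. So
$P$ also satisfies the last display.

Bernstein's inequality states that a polynomial $Q$ of degree $r$ satisfies
$|Q'(u)|\le r(a^2-u^2)^{-1/2}\max_{[-a,a]}|Q|$ for $|u|<a$. Applying it once and twice gives
\[
|P^{(j)}(0)|\le CL^{3j/2}\sqrt{L(f_\theta(x)+L)},\qquad j=1,2 .
\]
Finally, $P'(0)=g(x)$ and $P''(0)=g'(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Jensen's inequality for the posterior gives the standard bound (cf.\ \cite{JZ})
\begin{align}
\label{eq:jensen}
\exp\{(m_\theta(x)-x)^2/2\}\le n\varphi(0)/f_\theta(x).
\end{align}
Let $E=\{\theta\in\cC,\ \max_i|\xi_i|\le4\sqrt L\}$, so that $\PP_\theta(E^c)\le2n^{-6}$. We always
have $|\hat\theta_i-\theta_i|\le|\xi_i|+5\sqrt L$. By the Cauchy--Schwarz inequality, $E^c$
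contributes at most $Ck/n$ to the risk.

We work on $E$. Let $\vartheta\in\cC$ and $g=f_\vartheta-f_\theta$. Suppose that
$f_\theta(x)\ge C_1L^4$, with $C_1$ a large absolute constant. Then \eqref{eq:band} gives
$f_\vartheta(x)\ge f_\theta(x)/2$, and \eqref{eq:jensen} gives
$|f'_\theta(x)|/f_\theta(x)\le\sqrt{2L}$. Consequently,
\[
|m_\vartheta(x)-m_\theta(x)|=\frac{|g'(x)-g(x)f_\theta'(x)/f_\theta(x)|}{f_\vartheta(x)}
\le\frac{CL^4}{\sqrt{f_\theta(x)}} .
\]
The length of $\mathcal M(x)$ is always at most $10\sqrt L$, and this is at most
$CL^4f_\theta(x)^{-1/2}$ when $f_\theta(x)<C_1L^4$. So for all $x$ the length is at most
\[
w(x)=C\min\{\sqrt L,\ L^4f_\theta(x)^{-1/2}\}.
\]

Since $f_\theta(X_i)\ge\varphi(\xi_i)\ge\varphi(0)n^{-8}$, the bound \eqref{eq:jensen} gives
$|m_\theta(X_i)-X_i|\le5\sqrt L$. Thus $m_\theta(X_i)\in\mathcal M(X_i)$. It follows that
$\hat\theta_i$ lies between $0$ and $m_\theta(X_i)$, within distance $w(X_i)$ of the latter. The
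function $a\mapsto\ell(\theta_i,a)$ is convex, nonnegative and $k$-Lipschitz, and
$\ell(\theta_i,0)\le k|\theta_i|$. Therefore
\[
\ell(\theta_i,\hat\theta_i)\le\ell(\theta_i,m_\theta(X_i))+k\min\{|\theta_i|,w(X_i)\}.
\]
Sum over $i$ and take expectations. The first terms give $\cR(\theta,m_\theta)$, which is at most
$KR(\theta)$ by \eqref{eq:risk} and Lemma \ref{lem:twins}(a). For the second terms, note that
$f_\theta(X_i)\ge n_i\varphi(|\xi_i|+1)$ and $\E\,\varphi(|\xi_i|+1)^{-1/2}<\infty$. They contribute
at most $Ck\,d(\theta)$.
\end{proof}

The remaining upper bounds need two more lemmas. The first lets us evaluate a data-dependent rule
as if it were fixed.

\begin{lemma}
\label{lem:unif}
Let $V>0$ and $x_0\ge0$. Let $\mathcal T$ be the class of rules whose components vanish on
$(-x_0,x_0)$ and have supremum norm and total variation at most $V$. Then
\[
Z=\sup_{t\in\mathcal T}\Big\{\sum_i\ell(\theta_i,t(X_i))-\cR(\theta,t)\Big\}
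\]
satisfies $Z\ge0$ and $\E_\theta Z\le CV\mu_\theta(\{|x|\ge x_0\})^{1/2}$.
\end{lemma}

\begin{proof}
The rule $t=0$ shows that $Z\ge0$. The supremum can almost surely be restricted to a countable class
of step functions, and it suffices to treat one level. The maps
$a\mapsto\rho_\tau(\theta_i-a)-\rho_\tau(\theta_i)$ are contractions that vanish at zero.
Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT} give
$\E Z\le C\,\E\sup_t|\sum_i\zeta_it(X_i)|$, with independent random signs $\zeta_i$.

Condition on $X$, and arrange the $N$ observations with $|X_i|\ge x_0$ in increasing order. Summation
by parts bounds the last supremum by $2V$ times the largest absolute partial sum of their signs. By
Doob's inequality this maximum has mean at most $2\sqrt N$. Jensen's inequality completes the proof.
\end{proof}

From now on Condition A holds and $n$ is large. Let $\tau_*=\min_l\min\{\tau_l,1-\tau_l\}$, and let
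$x_0$ be the smallest $x\ge0$ with $n\varphi(x)\le(1+1/\tau_*)s$. Note that $x_0=0$ if $s=n$. For
every $\theta\in\Theta[s]$,
\begin{align}
\label{eq:x0}
q_\theta(x)=0\ \text{ if }|x|<x_0,\qquad f_\theta(x)\le Cs\ \text{ if }|x|\ge x_0,\qquad
\mu_\theta(\{|x|\ge x_0\})\le Cs .
\end{align}
The first relation holds because, for $|x|<x_0$, the posterior mass outside zero is at most
$s/(n\varphi(x)-s)<\tau_*$. The other two follow by separating the zero coordinates and using
$1-\Phi(x_0)\le2\varphi(x_0)$.

The next lemma shows that the data determine the low frequencies of the posterior. In the sparse
case the signal may be hidden on $(-x_0,x_0)$, and we get around this by one-sided analytic
continuation.

\begin{lemma}
\label{lem:fourier}
Let $\theta,\vartheta\in\cC\cap\Theta[s]$ and $\nu_x=\Pi^\vartheta_x-\Pi^\theta_x$. There are
constants $\eta,c>0$ such that, with $\sigma=\eta\sqrt{\log s}$ and for all $|x|\ge x_0$,
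\begin{align}
\label{eq:low}
\int(B+|u|)\,|(\nu_x*\psi_\sigma)(u)|\,du\le s^{1-c}.
\end{align}
If $s=n$, the same holds with $\sigma=(1-2\epsilon)\sqrt L$.
\end{lemma}

\begin{proof}
Both vectors have at least $n-s$ zeros. Hence
\begin{align}
\label{eq:mass}
\nu_x(du)=\varphi(x-u)\,\nu(du),\qquad\text{with $\nu$ supported on $[-B,B]$ and }\|\nu\|\le2s .
\end{align}
In particular $\|\nu_x\|\le s$. The entire function $g=f_\vartheta-f_\theta$ satisfies
\[
|g(x+\ii v)|=e^{v^2/2}|\cF\nu_x(v)|\le se^{v^2/2}.
\]
By \eqref{eq:band} and \eqref{eq:x0}, $|g(y)|\le s^{1/2+o(1)}$ for all real $y$ with $|y|\ge x_0$.
We claim that, for some $a>0$,
\begin{align}
\label{eq:claim}
|\cF\nu_x(v)|\le s^{1-a}\qquad\text{for }|v|\le(1+\epsilon)\sigma .
\end{align}

Let $x\ge x_0$; the case $x\le-x_0$ is symmetric. Consider the disc with center $x$ and radius
$\frac12\sqrt{\log s}$, slit along the radius that points to the right. On the circle
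$|g|\le s^{9/8}$, and on the slit $|g|\le s^{1/2+o(1)}$. The two-constants theorem
\cite[Section 4.3]{Ransford} gives
\[
\log|g(z)|\le\big\{\omega(z)(\tfrac12+o(1))+(1-\omega(z))\tfrac98\big\}\log s,
\]
where $\omega(z)$ is the harmonic measure of the slit seen from $z$. It tends to one as $z\to x$,
because the domain is simply connected and hence regular. By scale invariance there is an absolute
$\eta>0$ such that $\omega(z)\ge1/2$ for $|z-x|\le2\eta\sqrt{\log s}$. At these points
$|g(z)|\le s^{13/16+o(1)}$. This proves \eqref{eq:claim} with $a=1/8$.

If $s=n$, then $|g|\le n^{1/2+o(1)}$ on the whole real line and $|g|\le n^{3/2}$ on the strip
$|\operatorname{Im}z|\le\sqrt L$. For $|v|=b\sqrt L$ with $b\le1$, Hadamard's three-lines theorem
gives
\[
|\cF\nu_x(v)|\le n^{1/2+b-b^2/2+o(1)}=n^{1-(1-b)^2/2+o(1)}.
\]
As $(1+\epsilon)(1-2\epsilon)\le1-\epsilon$, this proves \eqref{eq:claim} for the second choice of
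$\sigma$, with $a=\epsilon^2/3$.

By Fourier inversion and \eqref{eq:claim}, $|\nu_x*\psi_\sigma|\le C\sigma s^{1-a}$ everywhere. For
$|u|\ge2B$, the decay of $\psi$ gives $|(\nu_x*\psi_\sigma)(u)|\le Cs|u|^{-4}$. Split the integral in
\eqref{eq:low} at $|u|=s^{a/4}\ge2B$. It is at most $C\sigma s^{1-a/2}\le s^{1-a/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}: upper bounds]
The upper bound in (i) follows from Theorem \ref{th1} and \eqref{eq:d}.

For (ii) it suffices to treat $M=1$. Let $\theta\in\Theta[s]$. On the event $\{\theta\in\cC\}$ we
have $\tilde\theta\in\cC\cap\Theta[s]$, so Lemma \ref{lem:fourier} applies with
$\vartheta=\tilde\theta$ and $\sigma=\eta\sqrt{\log s}$. Put
\[
D(x)=\sup_{t\in[-B,B]^k}\big|\ell(\Pi_x^{\tilde\theta},t)-\ell(\Pi_x^\theta,t)\big| .
\]
The function $\ell(\cdot,t)$ is $k$-Lipschitz, so it differs from its convolution with $\psi_\sigma$
by at most $C/\sigma$. Also $\ell(u,t)\le k(B+|u|)$. Therefore \eqref{eq:low} gives
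$D(x)\le C\|\nu_x\|/\sigma+ks^{1-c}$ for $|x|\ge x_0$. We use this bound for $|x|\le2B$, and the
trivial bound $D(x)\le2kB\|\nu_x\|$ for $|x|>2B$. By \eqref{eq:mass},
\begin{align}
\label{eq:D}
\int_{|x|\ge x_0}D(x)\,dx\le\frac{Cs}{\sigma}+CBs^{1-c}+CBse^{-B^2/2}\le\frac{Cs}{\sqrt{\log s}} .
\end{align}
By \eqref{eq:x0}, the rules $q_{\tilde\theta}$ and $q_\theta$ both vanish on $(-x_0,x_0)$. Elsewhere
$\ell(\Pi_x^\theta,q_{\tilde\theta}(x))\le\ell^*(\Pi^\theta_x)+2D(x)$. Hence
$\cR(\theta,q_{\tilde\theta})\le R(\theta)+Cs/\sqrt{\log s}$. The rule $q_{\tilde\theta}$ is monotone,
so it belongs to the class of Lemma \ref{lem:unif} with $V=2B$. That lemma, \eqref{eq:x0} and Lemma
\ref{lem:band} give
\[
\E_\theta\,\ell(\theta,\check\theta)\le R(\theta)+\frac{Cs}{\sqrt{\log s}}+CB\sqrt s+2kBn^{-5},
\]
which is the upper bound in (ii). Together with the lower bound in (ii), proved independently below,
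it shows that $\gamma(M)<\infty$.

For (iii) let $\sigma=(1-2\epsilon)\sqrt L$ and $\mathcal D=\cC\cap\Theta[n]$. We first show that, on
the event $\{\theta\in\cC\}$, for every $x$,
\begin{align}
\label{eq:helly}
\min_{t\in[-B,B]^k}\ \sup_{\vartheta\in\mathcal D}\ e_M(\Pi_x^\vartheta,t)
\le\frac{\gamma(M)f_\theta(x)}{\sigma}+Cn^{1-c}.
\end{align}
The functions $e_M(\Pi^\vartheta_x,\cdot)$ are convex and continuous. By Helly's theorem it suffices
to prove \eqref{eq:helly} with $\mathcal D$ replaced by any $k+1$ of its elements
$\vartheta^0,\dots,\vartheta^k$. Define
\[
h_j=(\Pi_x^{\vartheta^j}-\Pi^\theta_x)*\psi_\sigma,\qquad
G_j=\Pi_x^{\vartheta^j}+\Big(\sum_{l=0}^k|h_l(u)|-h_j(u)\Big)du .
\]
The measures $G_j\ge\Pi_x^{\vartheta^j}$ have the same Fourier transform on $[-\sigma,\sigma]$. By
\eqref{eq:low}, their common mass is at most $f_\theta(x)+Cn^{1-c}$. After normalization and dilation
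by $\sigma$ they are twins. So by \eqref{eq:gamma} there is $t\in\R^k$ with
\[
\max_je_M(G_j,t)\le\gamma(M)f_\theta(x)/\sigma+Cn^{1-c}.
\]
We have $\ell(\Pi_x^{\vartheta^j},t)\le\ell(G_j,t)$, and \eqref{eq:low} gives
$\ell^*(G_j)\le\ell^*(\Pi_x^{\vartheta^j})+Cn^{1-c}$. Projecting $t$ onto $[-B,B]^k$ does not increase
$\ell(\Pi_x^{\vartheta^j},t)$. This proves \eqref{eq:helly}.

Divide $[-2B,2B]$ into $\lceil4B^4\rceil$ equal intervals, and let $\bar x$ be the left endpoint of
the interval containing $x$. Let $\hat t(x)$ attain the minimum in \eqref{eq:helly} at $\bar x$. Put
$\hat t(x)=0$ if $|x|>2B$ or if $\mathcal D$ is empty. Replacing $\bar x$ by $x$ changes $f_\theta$
and $e_M(\Pi^\theta_\cdot,\hat t(x))$ by at most
$CB\sum_i|\varphi(x-\theta_i)-\varphi(\bar x-\theta_i)|$. The integral of this bound over $[-2B,2B]$
is at most $Cn/B^2$. The region $|x|>2B$ contributes at most $CBne^{-B^2/2}=o(1)$ to
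$\cR(\theta,\hat t)$. Hence, on $\{\theta\in\cC\}$,
\[
\cR(\theta,\hat t)-MR(\theta)=\int e_M(\Pi^\theta_x,\hat t(x))\,dx
\le\frac{\gamma(M)n}{\sigma}+CBn^{1-c}+\frac{Cn}{B^2}+o(1).
\]
Lemma \ref{lem:unif} with $V=CB^5$ and Lemma \ref{lem:band} show that the estimator
$(\hat t(X_i))_{i\le n}$ has risk at most $MR(\theta)+\gamma(M)n/\sigma+o(n/\sqrt L)$, uniformly over
$\Theta[n]$. Since $\epsilon$ is arbitrary, the upper bound in (iii) follows.
\end{proof}

For the lower bounds we turn twins into priors that the data cannot distinguish.

\begin{lemma}
\label{lem:priors}
Fix finitely many twins $G_j$, and let $\sigma=(1-2\epsilon)^{-1}\sqrt{\log s}$. There are priors on
$\Theta[s]$ such that the corresponding joint laws $\mathbf P_j$ of $(\theta,X)$ have the following
properties, uniformly over all estimators $\bar\theta$.
\begin{itemize}
\item[(a)] The laws of $X$ under the $\mathbf P_j$ are within $o(1)$ of each other in total
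variation.
\item[(b)] $R(\theta)\le(\ell^*(G_j)+o(1))s/\sigma$, both in $\mathbf P_j$-expectation and with
$\mathbf P_j$-probability $1-o(1)$.
\item[(c)] For every fixed probability vector $\lambda$,
\[
\sum_j\lambda_j\mathbf E_j\,\ell(\theta,\bar\theta)\ge
\Big(\ell^*\Big(\sum_j\lambda_jG_j\Big)-o(1)\Big)\frac s\sigma .
\]
\item[(d)] $\ell(\theta,\bar\theta)\ge(\ell^*(G_j)-o(1))s/\sigma$ with $\mathbf P_j$-probability
$1-o(1)$.
\item[(e)] If $G_j$ is not a point mass, then $\mathbf P_j(R(\theta)<cs/\sigma)\le e^{-cs}$.
\end{itemize}
\end{lemma}

\begin{proof}
Define a law $\pi_j$ in three steps. Draw $Y\sim G_j$ and put $u=Y/\sigma$. Keep $u$ with probability
$e^{-\epsilon^2u^2/2}1\{|u|\le B/8\}$, and otherwise replace it by $0$. Finally, with probability
$B^{-3}$, replace the result by a uniform variable on $[-B/4,B/4]$. Under the $j$-th prior,
$\theta_i=B/2+u_i$ for $i\le s$, with independent $u_i\sim\pi_j$, and $\theta_i=0$ for $i>s$.

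(a) With $\xi\sim\mathrm N(0,1)$,
\[
\int e^{\ii vy/\sigma}e^{-\epsilon^2y^2/(2\sigma^2)}G_j(dy)=\E\,\cF G_j\big((v+\epsilon\xi)/\sigma\big).
\]
For $|v|\le(1-\epsilon)\sigma$, changing $j$ changes the right side by at most
$2\PP(|\xi|>\sigma)$. The truncation at $B/8$ removes a mass at most
$e^{-\epsilon^2B^2/128}\le e^{-\sigma^2/2}$. The same bounds at $v=0$ control the differences between
the masses moved to zero. Therefore $|\cF\pi_j(v)-\cF\pi_1(v)|\le Ce^{-\sigma^2/2}$ for
$|v|\le(1-\epsilon)\sigma$. For the densities $g_j=\pi_j*\varphi$, Plancherel's identity gives
\[
\int(g_j-g_1)^2=\frac1{2\pi}\int|\cF\pi_j-\cF\pi_1|^2(v)\,e^{-v^2}dv
\le Ce^{-(1-\epsilon)^2\sigma^2}\le Cs^{-1-2\epsilon}.
\]
The uniform component ensures that $g_1\ge cB^{-4}$ on $[-B/4,B/4]$, and $\pi_j-\pi_1$ is supported
on $[-B/8,B/8]$. Thus
\[
\int(\sqrt{g_j}-\sqrt{g_1})^2\le CB^4s^{-1-2\epsilon}+Ce^{-B^2/128}=o(1/s).
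\]
The squared Hellinger distance is subadditive over products, and (a) follows.

(b) Let $t_j$ minimize $\ell(G_j,\cdot)$, and use the rule $(B/2+t_j/\sigma)1\{x>B/8\}$. The nonzero
coordinates of $\theta$ are at least $B/4$. Hence
\[
R(\theta)\le\sum_{i\le s}\ell(u_i,t_j/\sigma)+CnBe^{-B^2/128},
\]
and the last term is $o(1)$. By dominated convergence, and because $\sigma B^{-2}\to0$, we have
$\sigma\mathbf E_j\ell(u_1,t_j/\sigma)\to\ell^*(G_j)$. The sum has standard deviation at most
$CB\sqrt s=o(s/\sigma)$. This proves (b).

(c) For a law $\pi$, let $b(\pi)=\int\ell^*(\varphi(x-u)\pi(du))\,dx$ be its Bayes risk for one
observation. Put $\bar\pi=\sum_j\lambda_jc_j$ with $c_j=\pi_j$, and $\bar G=\sum_j\lambda_jG_j$. Fix
$A>0$. On $|u|\le A/\sigma$, the measure $\bar\pi$ dominates $1-o(1)$ times the image of $\bar G$
under $y\mapsto y/\sigma$. On the same set $\varphi(x-u)\ge\varphi(|x|+A/\sigma)$, and the integral of
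this bound over $x$ tends to one. So $\liminf_n\sigma b(\bar\pi)\ge\ell^*(\bar G|_{[-A,A]})$. As
$A\to\infty$ the quantiles of the restricted measures stay bounded, so the right side tends to
$\ell^*(\bar G)$. We obtain
\begin{align}
\label{eq:bayes}
b(\bar\pi)\ge(\ell^*(\bar G)-o(1))/\sigma .
\end{align}
Fix $i\le s$. Under $\mathbf P_j$ the pair $(\theta_i,X_i)$ is independent of the other observations,
whose law we call $Q_j$. By (a), the measure $Q=\min_jQ_j$ has mass $1-o(1)$. The loss is
nonnegative, so replacing every $Q_j$ by $Q$ can only decrease the risk. After this replacement the
other observations carry no information about $j$ or $\theta_i$. Therefore
$\sum_j\lambda_j\mathbf E_j\ell(\theta_i,\bar\theta_i)\ge(1-o(1))b(\bar\pi)$. Sum over $i\le s$ and use
\eqref{eq:bayes}.

(d) Under $\mathbf P_j$ and given $X$, the variables $\ell(\theta_i,\bar\theta_i)$, $i\le s$, are
independent and bounded by $2kB$. Their conditional means are at least the posterior Bayes risks.
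These risks are in turn independent, bounded by $2kB$, and have mean $b(\pi_j)$. Apply Chebyshev's
inequality twice, and then \eqref{eq:bayes} with $\lambda$ concentrated on $j$.

(e) If $|u-u'|\le1$, every rule $t$ satisfies
\[
\E\,\ell(u,t(u+\xi))+\E\,\ell(u',t(u'+\xi))
\ge\tau_*|u-u'|\int\min\{\varphi(x-u),\varphi(x-u')\}\,dx\ge c|u-u'| .
\]
Group the first $s$ coordinates into $\lfloor s/2\rfloor$ disjoint pairs. Since $G_j$ is not a point
mass, the two entries of a pair are at a distance between $c/\sigma$ and $1$ with probability at
least $c$. Hoeffding's inequality gives (e).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}: lower bounds]
For (i), let $\theta$ and $\theta'$ have their first $s$ coordinates equal to $B/2$ and
$B/2+s^{-1/2}$ respectively, and all other coordinates zero. The rules $\theta_11\{x>B/8\}$ and
$\theta'_11\{x>B/8\}$ show that both oracle risks are $o(1)$. For every estimator,
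$\ell(\theta,\bar\theta)+\ell(\theta',\bar\theta)\ge\tau_*\sqrt s$. The two vectors are at Euclidean
distance one, so the sum of the two risks is at least $2\Phi(-1/2)\tau_*\sqrt s$.

For (ii) and (iii), fix finitely many twins $G_j$ and put $v=\inf_t\max_je_M(G_j,t)$. The functions
$e_M(G_j,\cdot)$ are convex, so by the minimax theorem there is a probability vector $\lambda$ with
\[
v=\inf_t\sum_j\lambda_je_M(G_j,t)=\ell^*\Big(\sum_j\lambda_jG_j\Big)-M\sum_j\lambda_j\ell^*(G_j).
\]
By Lemma \ref{lem:priors}(b) and (c), every estimator satisfies
\begin{align}
\label{eq:lower}
\sum_j\lambda_j\mathbf E_j\big\{\ell(\theta,\bar\theta)-MR(\theta)\big\}
\ge(v-o(1))\frac{(1-2\epsilon)s}{\sqrt{\log s}} .
\end{align}
The right side is thus a lower bound for $\Delta_n(M)$. The twins and $\epsilon$ are arbitrary, so
$\liminf_n\Delta_n(M)\sqrt{\log s}/s\ge\gamma(M)$. Lemma \ref{lem:twins}(b) shows that $\gamma(M)>0$
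for $M<K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
The upper bounds follow from Theorem \ref{th2} with $M=K$ and $M=1$. Let $r_n=o(s/\sqrt{\log s})$ and
$1\le M<K$. Suppose that, for infinitely many $n$, some estimator has risk at most $MR(\theta)$ at
every $\theta\in\Theta[s]$ with $R(\theta)\ge r_n$. Take the twins of Lemma \ref{lem:twins}(b). By
Lemma \ref{lem:priors}(e), the left side of \eqref{eq:lower} is at most $2kBne^{-cs}=o(1)$. The right
side tends to infinity, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
(i) Here $x_0=0$. On $\{\theta\in\cC\}$, \eqref{eq:D} gives $\int D(x)\,dx\le C_2n/\sqrt L$ for a
constant $C_2$. By \eqref{eq:risk}, on this event,
\[
R(\tilde\theta)\le R(\theta)+\frac{C_2n}{\sqrt L},\qquad
\ell(\theta,\check\theta)\le\cR(\theta,q_{\tilde\theta})+Z\le R(\tilde\theta)+\frac{C_2n}{\sqrt L}+Z,
\]
where $Z$ is the variable of Lemma \ref{lem:unif} with $V=2B$. By Markov's inequality,
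$\PP_\theta(Z>n/\sqrt L)\le n^{-1/2+o(1)}$. Both claims follow with $M_1=C_2+1$.

(ii) Take the twins of Lemma \ref{lem:twins}(c), put $3a=\ell^*(G_2)-M\ell^*(G_1)>0$, and use the
priors of Lemma \ref{lem:priors} with $s=n$. By the coverage assumption and part (d) of that lemma,
the event
\[
\big\{\bar r\ge(\ell^*(G_2)-a)n/\sigma\big\}
\]
has $\mathbf P_2$-probability at least $1-\alpha-o(1)$. It depends on $X$ only, so by part (a) the
same is true under $\mathbf P_1$. By part (b), $MR(\theta)\le(M\ell^*(G_1)+a)n/\sigma$ with
$\mathbf P_1$-probability $1-o(1)$. Hence
\[
\mathbf P_1\big(\bar r\ge MR(\theta)+an/\sigma\big)\ge1-\alpha-o(1).
\]
The supremum over $\Theta[n]$ is at least the average under the prior, and the claim follows.
\end{proof}

\end{document}
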